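# ON THE BEST LINEAR RULES FOR PATTERN CLASSIFICATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

In two-category classification, the Bayes rule is the sign of the discriminant function $D=q_Af_A-q_Bf_B$. Watanabe [18], continuing Van Ryzin [17] and Wolverton and Wagner [19], learns $D$ from labelled patterns $(X_n,\rho_n)$, $\rho_n=\pm1$, by the recursion

$$D_n(x)=D_{n-1}(x)+a_n\bigl(\rho_nK_n(x,X_n)-D_{n-1}(x)\bigr),\qquad D_0=0,\tag{1.1}$$

and classifies by the sign of $D_n$. His kernels are projection or Parzen kernels, and his rates of misclassification are derived from the $L^2$ error of $D_n$. This leaves open how the kernels should be chosen for a given class of problems, and whether such a recursion can be as good as the best of all rules.

Whatever gains and kernels are used, the decision at a point is a linear threshold function of the labels. So is the decision of a nearest neighbour, local polynomial or kernel least squares rule, provided that its tuning does not use the labels. We call all these *linear rules*. The object of this paper is their minimax theory.

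For estimation, the corresponding theory is well developed. Linear estimates are optimal or nearly so on ellipsoids and quadratically convex sets (Pinsker [15], Donoho, Liu and MacGibbon [5]), and on the spectratopes of Juditsky and Nemirovski [8]. Neykov [14] treats Gaussian mean estimation on certain convex bodies of type 2. Limitations of linear methods were shown by Barron [1] and by Hayakawa and Suzuki [7].

These results do not settle the classification problem. The probability of misclassification is not convex in the kernel, and a statistic can have the right sign while being a poor estimate. Lower bounds for classification are known for smoothness classes and classes containing suitable hypercubes (Marron [12], Yang [20]), and for Sobolev kernel spaces (Lai, Li, Huang and Lin [9]). Particular limitations of linear classifiers follow from counting sign patterns (Ben-David, Eiron and Simon [2]). We know of no earlier determination of the minimax risk of linear rules on a general class.

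Throughout, $D$ ranges over a closed, convex, symmetric class $\mathcal K$ with $|D|\le1/2$, and the pattern density is bounded with respect to a given probability measure $\mu$. No margin condition is imposed. Let $R_n$ and $L_n$ be the minimax excess probabilities of misclassification over all rules and over linear rules. We prove the following.

1. For every such class, $L_n$ is determined up to one logarithmic factor by the convex program
$$\Psi_n=\min_k\sup_{D\in\mathcal K}\int\Bigl[\frac{(D-kD)^2}{|D|+|D-kD|}+\frac{\|k(x,\cdot)\|}{\sqrt n}\Bigr]d\mu(x),$$
where $k$ is a kernel and $kD$ is its action on $D$. A single recursion (1.1) has risk $O(\Psi_n)$ for all $n$. The logarithm cannot be removed.

2. The best linear rule can have risk as small as the square of the $L^1$ risk of the best linear estimate. Up to a logarithm, no larger gain is possible.

3. If the norm with unit ball $\mathcal K$ has type 2, the recursion is minimax among all rules up to a constant, which depends only on the type constant and the density bound. This gives the order of $R_n$ for every bounded ball of a reproducing kernel Hilbert space and every $\mu$.

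4. If $R_n=O(n^{-a})$ with $1/4<a<1/2$, the recursion has risk $O(n^{-a'})$, where
$$a'=\frac{4a-1}{2a+1}.$$
For each such $a$ there is a class on which no linear rule does better. There is also a class with $R_n=O(n^{-1/4})$ and $L_n\ge c/\log n$.

The main step is the lower bound in the first statement. We combine members of $\mathcal K$ with independent $\alpha$-stable coefficients, with $\alpha$ just above 1. The risk of any linear rule is then bounded below by a Bregman divergence that can be computed exactly. The use of stable series in convex bodies comes from Maurey and Pisier [13], and the identity that we need is a form of the covariation formula [16]. A relation between signs of Cauchy projections and a chi-square distance was observed by Li, Samorodnitsky and Hopcroft [10].

Section 2 contains the definitions and lemmas. Section 3 proves statements 1 and 2, Section 4 proves statement 3, and Section 5 proves statement 4.

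## § 2. Formulation of the problem and Preliminaries.

Let $(\mathcal X,\mu)$ be a probability space with $L^2(\mu)$ separable, for instance a cube in $R^N$ with normalized Lebesgue measure. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $|w|$ is the Euclidean norm of a vector $w$.

The pairs $(X_i,\rho_i)$ are independent and identically distributed, with $\rho_i=1$ for category $A$ and $\rho_i=-1$ for category $B$. The categories have probabilities $q_A,q_B$ and $\mu$-densities $f_A,f_B$. Put $f=q_Af_A+q_Bf_B$ and $D=q_Af_A-q_Bf_B$, so that $\mathrm E[\rho_1h(X_1)]=\langle h,D\rangle$. The probability of misclassification of $g:\mathcal X\to\{\pm1\}$ exceeds that of the Bayes rule by

$$\int|D|\,1\{gD<0\}\,d\mu=\frac12\int(|D|-gD)\,d\mu .\tag{2.1}$$

If $g$ is the sign of an estimate $\hat D$, this is at most $\int|\hat D-D|\,d\mu$.

We fix $F\ge1$ and a nonempty closed convex set $\mathcal K=-\mathcal K$ in $L^2(\mu)$ whose members satisfy $|D|\le1/2$. The *risk* of a rule is the supremum of the expectation of (2.1) over all distributions with $D\in\mathcal K$ and $f\le F$. All our lower bounds use only the case $f\equiv1$, in which $X_i$ has law $\mu$ and $\mathrm E[\rho_i\mid X_i]=D(X_i)$.

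DEFINITION 1. A *linear estimate* has the form $w_0+\sum_{i=1}^nw_i\rho_i$, where $w_0$ and $w=(w_1,\dots,w_n)$ are arbitrary measurable functions of $x,X_1,\dots,X_n$ and an independent randomizing variable. A *linear rule* decides $A$ when a linear estimate is nonnegative, and $B$ otherwise. The infimum of the risk over linear rules is $L_n$, and the infimum over all rules is $R_n$.

Put

$$H(u,v)=\frac{(u-v)^2}{|u|+|u-v|},\qquad H(0,0)=0 .$$

This function is convex and 1-Lipschitz in $v$. It satisfies $H(u,v)\le|u-v|$ and $H(u,0)=|u|/2$, and

$$H(u,v)\ge|u|/2\quad\text{if } uv\le0.\tag{2.2}$$

DEFINITION 2. For $k\in L^2(\mu\otimes\mu)$ write $k_x=k(x,\cdot)$, and put

$$\Psi_n=\inf_k\sup_{D\in\mathcal K}\int\Bigl[H\bigl(D(x),\langle k_x,D\rangle\bigr)+\frac{\|k_x\|}{\sqrt n}\Bigr]d\mu(x).\tag{2.3}$$

A *prior* is a finitely supported probability measure $\pi$ on $\mathcal K$. For a prior put

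$$\psi_\pi(x)=\inf_{h\in L^2(\mu)}\Bigl\{\mathrm E_\pi H\bigl(D(x),\langle h,D\rangle\bigr)+\frac{\|h\|}{\sqrt n}\Bigr\}.$$

The choice $k=0$ gives $\Psi_n\le1/4$. It is also clear that

$$\Psi_{n'}\le\sqrt{n/n'}\,\Psi_n\qquad(n'\le n).\tag{2.4}$$

We use the standard inequalities of [3], in particular symmetrization and the contraction principle. The latter states that $\mathrm E\sup_t\sum\varepsilon_j\varphi_j(t_j)\le\mathrm E\sup_t\sum\varepsilon_jt_j$ for independent random signs $\varepsilon_j$, 1-Lipschitz functions $\varphi_j$, and $t$ ranging over a bounded set.

LEMMA 2.1. *The infimum in* (2.3) *is attained, and $\Psi_n=\sup_\pi\int\psi_\pi\,d\mu$. If $\Psi_n>0$ and $m=\lceil16n/\Psi_n^2\rceil$, there are $D_1,\dots,D_m\in\mathcal K$ whose empirical distribution $\hat\pi$ satisfies $\int\psi_{\hat\pi}\,d\mu\ge\Psi_n/2$.*

PROOF. If $\|k_x\|>\sqrt n$, replacing $k_x$ by $0$ lowers the integrand for every $D$. So we may require $\|k_x\|\le\sqrt n$, and likewise $\|h\|\le\sqrt n$.

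These kernels form a weakly compact convex set. The integral in (2.3) is convex and continuous in $k$, hence weakly lower semicontinuous, so the infimum is attained. The $\pi$-average of the integral is affine in $\pi$. By the minimax theorem [6] we may therefore interchange $\min_k$ and $\sup_\pi$. For fixed $\pi$ the minimization is done separately at each $x$, with near-minimizers chosen measurably from a countable dense set. This proves the formula.

Choose $\pi$ with $\int\psi_\pi\,d\mu\ge3\Psi_n/4$, and draw $D_1,\dots,D_m$ independently from $\pi$. Symmetrization and contraction give, for each $x$,

$$\mathrm E[\psi_\pi(x)-\psi_{\hat\pi}(x)]\le2\,\mathrm E\sup_{\|h\|\le\sqrt n}\frac1m\sum_j\varepsilon_j\langle h,D_j\rangle\le\sqrt{n/m}\le\Psi_n/4 .$$

After integration in $x$, some outcome of the draw has the required property. ∎

LEMMA 2.2. *There is an absolute constant $c_0>0$ such that, if a linear rule has risk $r$, then for every $D\in\mathcal K$*

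$$\int\mathrm E\Bigl[|D(x)|\,1\Bigl\{\operatorname{sgn}D(x)\sum_iw_iD(X_i)\le c_0|w|\Bigr\}\Bigr]d\mu(x)\le\frac{2r}{c_0},\tag{2.5}$$

*where the $X_i$ are independent with law $\mu$.*

PROOF. Take $f\equiv1$, and condition on the patterns and the randomizing variable. The centred sum $T=\sum w_i(\rho_i-D(X_i))$ satisfies $\frac34|w|^2\le\mathrm ET^2\le|w|^2$ and $\mathrm ET^4\le C|w|^4$. By Hölder's inequality, $\mathrm ET_+=\mathrm ET_-\ge c|w|$. Hence, for $w\ne0$, the Paley–Zygmund inequality shows that each of the events $T>c_0|w|$ and $T<-c_0|w|$ has probability at least $c_0$.

Suppose that the event in (2.5) occurs and $D(x)\ne0$. The event is unchanged when $D$ is replaced by $-D$, so assume $D(x)>0$. If $w_0\le0$, the rule errs at $x$ under $D$ with probability at least $c_0$. If $w_0>0$, it does so under $-D$. When $w=0$, it errs surely under one of the two. Adding the expectations of (2.1) under $D$ and $-D$ proves (2.5). ∎

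The next lemma replaces weights that depend on all the patterns by a kernel.

LEMMA 2.3. *Let $\pi$ be the empirical distribution of $D_1,\dots,D_m\in\mathcal K$. For independent $X_i$ with law $\mu$, put*

$$\chi(x)=\min_{w\in R^n}\Bigl\{\frac1m\sum_jH\Bigl(D_j(x),\sum_iw_iD_j(X_i)\Bigr)+|w|\Bigr\}.$$

*Then $\frac15\psi_\pi(x)\le\mathrm E\chi(x)\le\frac32\psi_\pi(x)$.*

PROOF. Given $h$, take $w_i=h(X_i)/n$. Then $\mathrm E|w|\le\|h\|/\sqrt n$ and $\mathrm E|\sum_iw_iD_j(X_i)-\langle h,D_j\rangle|\le\|h\|/(2\sqrt n)$. The Lipschitz property of $H$ gives the upper bound.

For the lower bound, let $w$ be a measurable minimizer, and put $\bar\chi=\mathrm E\chi(x)$. The event $G=\{\chi(x)\le2\bar\chi\}$ has probability at least $1/2$. Define

$$h(x')=\frac1{\mathrm P(G)}\sum_i\mathrm E[w_i1_G\mid X_i=x'].$$

Then $\langle h,D_j\rangle=\mathrm E[\sum_iw_iD_j(X_i)\mid G]$. By convexity, $\mathrm E_\pi H(D(x),\langle h,D\rangle)\le2\bar\chi$. Also

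$$\|h\|^2\le n\,\mathrm E[|w|^21_G]/\mathrm P(G)^2\le8n\bar\chi^2 .$$

Hence $\psi_\pi(x)\le(2+\sqrt8)\bar\chi$. ∎

LEMMA 2.4. *Let $1<\alpha<2$ and $z=1-1/\alpha$. Let $\xi_0,\dots,\xi_m$ be independent with characteristic function $e^{-|t|^\alpha}$, and put $c_\alpha=\mathrm E|\xi_0|<\infty$. Let $u,v\in R^m$ and $s\ge0$, where $|u_j|\le1$, and $v=0$ if $s=0$. Put*

$$U=m^{-1/\alpha}\sum_{j=1}^m\xi_ju_j,\qquad V=m^{-1/\alpha}\sum_{j=1}^m\xi_jv_j .$$

*Then*

$$\mathrm E\bigl[|U|\,1\{V\operatorname{sgn}U\le s|\xi_0|\}\bigr]\ge\frac{c_\alpha z}8\Bigl(\inf_{t\ge0}\Bigl\{\frac1m\sum_jH(u_j,tv_j)+ts\Bigr\}\Bigr)^\alpha.\tag{2.6}$$

PROOF. Put $\sigma=(\frac1m\sum|u_j|^\alpha)^{1/\alpha}\le1$. By stability, $\mathrm E|U|=c_\alpha\sigma$. If $s=0$ or $\sigma=0$, the left side of (2.6) is $c_\alpha\sigma$, and the choice $t=0$ proves the inequality.

Otherwise, both sides are unchanged when $(v,s)$ is multiplied by a positive number. We may thus assume

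$$\frac1m\sum|v_j|^\alpha+s^\alpha=\sigma^\alpha.\tag{2.7}$$

Put $W=V+s\xi_0$. The left side of (2.6) is at least $\frac12\mathrm E[|U|-U\operatorname{sgn}W]$. Stability gives

$$\mathrm E|W+tU|=c_\alpha\Bigl(\frac1m\sum|v_j+tu_j|^\alpha+s^\alpha\Bigr)^{1/\alpha}.$$

Since $W\ne0$ almost surely, dominated convergence allows differentiation at $t=0$. With $\Phi(t)=|t|^\alpha/\alpha$ we obtain

$$\mathrm E[U\operatorname{sgn}W]=c_\alpha\sigma^{1-\alpha}\frac1m\sum u_j\Phi'(v_j).$$

Let

$$B(u,v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v)=|u|^\alpha/\alpha+z|v|^\alpha-u\Phi'(v).$$

By (2.7),

$$\mathrm E[|U|-U\operatorname{sgn}W]=c_\alpha\sigma^{1-\alpha}\Bigl(\frac1m\sum B(u_j,v_j)+zs^\alpha\Bigr).\tag{2.8}$$

For scalars $u\neq v$ put $M=|u|+|u-v|$. Almost everywhere between $u$ and $v$ we have $\Phi''\ge zM^{\alpha-2}$. Since $H(u,v)\le M$,

$$B(u,v)\ge\frac z2(u-v)^2M^{\alpha-2}=\frac z2H(u,v)M^{\alpha-1}\ge\frac z2H(u,v)^\alpha .$$

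Now use $\sigma^{1-\alpha}\ge1$ and the convexity of $t^\alpha$. They show that (2.8) is at least $\frac14c_\alpha z\,(\frac1m\sum H(u_j,v_j)+s)^\alpha$, which proves (2.6). ∎

The last lemma is the usual count of sign patterns, as in [2]. It is needed only for examples.

LEMMA 2.5. *Let $M\ge100$, let $\mathcal V\subset R^M$ be a subspace of dimension at most $M/100$, and let $y$ be uniform on $\{\pm1\}^M$. With probability at least $1/2$, every $v\in\mathcal V$ has $y_jv_j\le0$ for at least $M/4$ indices $j$.*

PROOF. The sets $\{j:v_j>0\}$, $v\in\mathcal V$, have Vapnik–Chervonenkis dimension at most $\dim\mathcal V$. Their number is therefore at most $(100e)^{M/100}\le e^{M/16}$ [4, Chapter 13]. By Hoeffding's inequality, $y$ agrees with a given sign pattern in more than $3M/4$ places with probability at most $e^{-M/8}$. A union bound completes the proof. ∎

## § 3. General convex case.

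Let $k^{(n)}$ be a kernel that attains the infimum in (2.3).

LEARNING ALGORITHM. Use the recursion (1.1) with

$$a_i=1/i,\qquad K_i=k^{(2^j)}\quad\text{for }2^j\le i<2^{j+1}.\tag{3.1}$$

After $n$ observations, decide $A$ if $D_n(x)\ge0$ and $B$ otherwise. Denote the risk of this rule by $A_n$.

The kernels depend on $\mathcal K$ and $\mu$, but not on the final sample size. We make no claim about the cost of computing them. Clearly $R_n\le L_n\le A_n$.

THEOREM 3.1. *There is an absolute constant $c>0$ such that, for every class $\mathcal K\ne\{0\}$ as in* § 2 *and every $n$,*

$$\frac{c\,\Psi_n}{\log(8n/\Psi_n)}\le L_n\le A_n\le7\sqrt F\,\Psi_n .\tag{3.2}$$

REMARK. Since the infimum in (2.3) is attained, $\mathcal K\ne\{0\}$ implies $\Psi_n>0$. By (2.4), $\Psi_n\ge\Psi_1/\sqrt n$. So for a fixed class the logarithm in (3.2) is $O(\log n)$.

PROOF. We begin with the upper bound. We have $D_n(x)=\frac1n\sum_{i\le n}\rho_iK_i(x,X_i)$. By (2.2) and the Lipschitz property, the expectation of (2.1) is at most

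$$2\int\bigl[H(D,\mathrm ED_n)+\mathrm E|D_n-\mathrm ED_n|\bigr]d\mu .$$

Let $n_j\le2^j$ be the number of $i\le n$ with $2^j\le i<2^{j+1}$. Convexity and the bound $f\le F$ give

$$H(D(x),\mathrm ED_n(x))\le\sum_j\frac{n_j}nH\bigl(D(x),\langle k_x^{(2^j)},D\rangle\bigr),$$

$$\mathrm E|D_n(x)-\mathrm ED_n(x)|\le\sum_j\frac{\sqrt{Fn_j}}n\|k_x^{(2^j)}\|.$$

Therefore, by (2.4),

$$A_n\le2\sqrt F\sum_{2^j\le n}\frac{2^j}n\Psi_{2^j}\le2\sqrt F\,\Psi_n\sum_{2^j\le n}\sqrt{2^j/n}\le7\sqrt F\,\Psi_n .$$

We turn to the lower bound. Take $D_1,\dots,D_m$ from Lemma 2.1, and let $\chi$ be the corresponding function of Lemma 2.3. These two lemmas give

$$\int\mathrm E\chi\,d\mu\ge\Psi_n/10.\tag{3.3}$$

Put $z=1/\log(8n/\Psi_n)$ and $\alpha=1/(1-z)$. Then $z<1/3$ and $\alpha-1\le2z$. Both $m$ and $10/\Psi_n$ are at most $(8n/\Psi_n)^2$, so

$$m^z\le e^2,\qquad(\Psi_n/10)^{\alpha-1}\ge e^{-4}.\tag{3.4}$$

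Consider a linear rule with risk $r$. Take $\xi_0,\dots,\xi_m$ as in Lemma 2.4, independent of the patterns and the randomizing variable, and put

$$\tilde D=m^{-1/\alpha}\sum_{j=1}^m\xi_jD_j,\qquad\Lambda=m^{-1/\alpha}\sum_{j=1}^m|\xi_j|+\frac{|\xi_0|}{c_0}.$$

Then $\tilde D/\Lambda\in\mathcal K$, $|\xi_0|\le c_0\Lambda$, and $\mathrm E\Lambda=c_\alpha(m^z+1/c_0)$. Apply (2.5) to $\tilde D/\Lambda$, multiply by $\Lambda$, and average over the $\xi_j$. This gives

$$\int\mathrm E\Bigl[|\tilde D(x)|\,1\Bigl\{\operatorname{sgn}\tilde D(x)\sum_iw_i\tilde D(X_i)\le|\xi_0||w|\Bigr\}\Bigr]d\mu\le\frac{2r}{c_0}c_\alpha\Bigl(m^z+\frac1{c_0}\Bigr).\tag{3.5}$$

Now fix $x$, the patterns and the randomizing variable. Apply Lemma 2.4 with

$$u_j=D_j(x),\qquad v_j=\sum_iw_iD_j(X_i),\qquad s=|w|.$$

The infimum in (2.6) is at least $\chi(x)$. Hence the left side of (3.5) is at least $\frac18c_\alpha z\int\mathrm E\chi^\alpha\,d\mu$. By Jensen's inequality and (3.3), this is at least $\frac18c_\alpha z(\Psi_n/10)^\alpha$. Cancelling $c_\alpha$ and using (3.4), we obtain $r\ge cz\Psi_n$. ∎

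COROLLARY 3.1.1. *The linear estimate $\frac1n\sum_i\rho_ik^{(n)}(x,X_i)$ has expected $L^1$ error at most $2\sqrt{F\Psi_n}$, uniformly over $D\in\mathcal K$ and $f\le F$. In particular, if $L_n=O(n^{-a})$, its error is $O((n^{-a}\log n)^{1/2})$.*

PROOF. Let $I=\int|D(x)-\langle k_x^{(n)},D\rangle|\,d\mu$. By the Cauchy–Schwarz inequality, $I^2\le\Psi_n(\frac12+I)$. Since $\Psi_n\le1/4$, this gives $I\le1/2$, and then $I\le\sqrt{\Psi_n}$. The random part of the error contributes at most $\sqrt F\Psi_n$. The last assertion follows from (3.2). ∎

EXAMPLE. Let $\{\varphi_i\}$ be an orthonormal system with $|\varphi_i|\le B$, let $\beta>0$, and take

$$\mathcal K=\Bigl\{\sum C_i\varphi_i:\ \sum i^\beta|C_i|\le\frac1{2B}\Bigr\}.$$

Put $m=\lceil n^{1/(2\beta+1)}\rceil$. The projection kernel on the first $m$ functions gives $\Psi_n=O(m^{-\beta})$.

Conversely, let $\pi$ be uniform on $\lambda\varphi_1,\dots,\lambda\varphi_m$, where $\lambda=m^{-\beta}/(2B)$. Bessel's inequality gives $\mathrm E_\pi|\langle h,D\rangle|\le\lambda\|h\|/\sqrt m\le\|h\|/\sqrt n$. Since $H(u,v)\ge|u|/2-|v|$, we get $\psi_\pi\ge\frac\lambda{2m}\sum_{j\le m}|\varphi_j|$, whose integral is at least $\lambda/(2B)$. Thus $\Psi_n\asymp n^{-\beta/(2\beta+1)}$.

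On the other hand, $R_n=O((\log n/n)^{1/4})$. To see this, project the first $\lceil n^{1/(4\beta)}\rceil$ empirical coefficients onto the $\ell_1$ ball of radius $1/(2B)$. The squared Euclidean error is at most $1/B$ times the largest error of an empirical coefficient, whose expectation is $O(\sqrt{\log n/n})$.

For the trigonometric system in $N$ variables, ordered by frequency, and $\beta=s/N$, this is a periodic class of Barron's type [1]. Every linear rule then has risk at least $c\,n^{-s/(2s+N)}/\log n$, while a nonlinear rule attains the exponent $1/4$, up to a logarithm, in every dimension.

The next theorem shows that neither the logarithm in Theorem 3.1 nor the square root in Corollary 3.1.1 can be dispensed with.

THEOREM 3.2. *Let $n$ be sufficiently large, and put $\Delta=n^{-1/9}$. There are a finite pattern space and a class $\mathcal K$ for which*

$$L_n\le C\sqrt F\Delta^2,\qquad\Psi_n\ge c\Delta^2\log n,$$

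*and every linear estimate has expected $L^1$ error at least $c\Delta$ for some $D\in\mathcal K$. The constants are absolute.*

PROOF. Put $m=n^2$ and $d=\lceil\sqrt n\rceil$. Let $\mu$ be uniform on $\{1,\dots,d\}\times\{\pm1\}^m$. Given $\omega_1,\dots,\omega_d\in[-1,1]^m$, define

$$D_j(i,y)=\tfrac14(\omega_{ij}+\Delta y_j),\qquad\mathcal K=\Bigl\{\sum t_jD_j:\ \sum|t_j|\le1\Bigr\}.$$

We choose the $\omega_i$ independently and uniformly, and show that with positive probability two properties hold.

First, consider the sets $S_{il}=\{j:2^{-l}<|\omega_{ij}|\le2^{1-l}\}$, for $i\le d$ and $1\le l\le\log_2(1/\Delta)$. By Hoeffding's inequality, with probability tending to 1 each $S_{il}$ has at least $m2^{-l-1}$ elements.

Second, for $\sum|t_j|\le1$ put

$$Q_t(\omega)=\mathrm E_y|t\cdot(\omega+\Delta y)|-|t\cdot\omega|=\mathrm E_y\bigl(\Delta|t\cdot y|-|t\cdot\omega|\bigr)_+ .$$

A log-concave density on the line is bounded by the reciprocal of its standard deviation [11]. So for $t\ne0$ the density of $t\cdot\omega$ is at most $\sqrt3/|t|$, and

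$$\mathrm EQ_t(\omega)\le\frac{\sqrt3}{|t|}\Delta^2|t|^2\le2\Delta^2.$$

To treat all $t$ together, attach an independent copy of $y$ to each $\omega_i$ and use Jensen's inequality. Apply symmetrization and contraction to each of the two absolute values, and note that the $\ell_1$ ball has $2m$ vertices. This gives

$$\mathrm E\sup_t\Bigl[\frac1d\sum_iQ_t(\omega_i)-\mathrm EQ_t(\omega)\Bigr]\le C\sqrt{\frac{\log m}d}=o(\Delta^2).$$

We can therefore fix the $\omega_i$ so that the first property holds and $\frac1d\sum_iQ_t(\omega_i)\le3\Delta^2$ for all $t$.

Now classify by the sign of the histogram estimate based on the coordinate $i$ alone. Its mean is $\bar D(i)=\frac14t\cdot\omega_i$, the average of $D$ over $y$, and its variance is at most $Fd/n$. By (2.1), its expected excess error is at most

$$\frac12\int(|D|-|\bar D|)\,d\mu+\sqrt{Fd/n}=\frac1{8d}\sum_iQ_t(\omega_i)+\sqrt{Fd/n}\le C\sqrt F\Delta^2 .$$

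For the lower bounds, fix the training patterns. Let $\mathcal V\subset R^m$ be spanned by the constant vector and the vectors $(D_j(X_s))_{j\le m}$, $s\le n$. For $v\in\mathcal V$ we have

$$D_j(i,y)-v_j=\tfrac\Delta4(y_j-v_j'),\qquad v'=(4v-\omega_i)/\Delta .$$

For fixed $i$, the vector $v'$ lies in a space of dimension at most $n+2$ that does not depend on $y$. Let $S$ be one of the sets $S_{il}$, or the set of all indices. By Lemma 2.5, for at least half of the vectors $y$, every $v\in\mathcal V$ satisfies

$$|D_j(i,y)-v_j|\ge\Delta/4\quad\text{for at least a quarter of the }j\in S.\tag{3.6}$$

The conditional means of a linear estimate under $D_1,\dots,D_m$ form a vector of $\mathcal V$. By Jensen's inequality and (3.6), its expected $L^1$ error, averaged over $j$, is at least $\Delta/32$.

For $j\in S_{il}$ we have $|D_j(i,y)|\le\frac342^{-l}$. The indices in (3.6) therefore satisfy $H(D_j(i,y),v_j)\ge2^l\Delta^2/16$. Each $l$ thus contributes at least $\Delta^2/256$ to $\int\mathrm E\chi\,d\mu$. Lemmas 2.1 and 2.3 now give $\Psi_n\ge c\Delta^2\log n$. ∎

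## § 4. Type 2 case.

We now compare the algorithm with arbitrary rules. Let $\|\cdot\|_{\mathcal K}$ be the norm on the span of $\mathcal K$ whose unit ball is $\mathcal K$, and let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables. The class has *type 2 with constant* $\tau\ge1$ if

$$\mathrm E\Bigl\|\sum\zeta_jh_j\Bigr\|_{\mathcal K}^2\le\tau^2\sum\|h_j\|_{\mathcal K}^2$$

for all finite families $\{h_j\}$ in that span. Hilbert balls have $\tau=1$. Balls of subspaces of $L^p$, $2\le p<\infty$, have $\tau\le C\sqrt p$.

For a prior $\pi$, let $\lambda_r$ be the positive eigenvalues of the operator $h\mapsto\mathrm E_\pi[\langle h,D\rangle D]$, with orthonormal eigenfunctions $e_r$. The variables $\eta_r=\langle D,e_r\rangle/\sqrt{\lambda_r}$ are orthonormal in $L^2(\pi)$, and

$$D=\sum_r\sqrt{\lambda_r}\,\eta_re_r\quad\pi\text{-a.s.},\qquad\sqrt{\lambda_r}\,e_r=\mathrm E_\pi[\eta_rD].\tag{4.1}$$

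Put

$$\Gamma_n=\sup_\pi\int\Bigl(\sum_r\min(\lambda_r,1/n)\,e_r^2\Bigr)^{1/2}d\mu .$$

LEMMA 4.1. *For every class $\mathcal K$ we have $\Psi_n\le\sqrt2\,\Gamma_n$, and hence $A_n\le10\sqrt F\,\Gamma_n$.*

PROOF. In the definition of $\psi_\pi(x)$ take $h=\sum_{\lambda_r\ge1/n}e_r(x)e_r$, a projection kernel as in [18]. Since $H(u,v)\le|u-v|$, (4.1) gives

$$\psi_\pi(x)\le\Bigl(\sum_{\lambda_r<1/n}\lambda_re_r(x)^2\Bigr)^{1/2}+\Bigl(\frac1n\sum_{\lambda_r\ge1/n}e_r(x)^2\Bigr)^{1/2}.$$

Now apply Lemma 2.1 and Theorem 3.1. ∎

Gaussian priors that nearly fit in the class are the standard means of comparing linear and nonlinear estimates [8], [15]. The following lemma is a version for classification.

LEMMA 4.2. *Let $G=\sum_rs_r\zeta_re_r$ be a finite sum, where the $e_r$ are orthonormal and lie in the span of $\mathcal K$. Suppose that $s_r^2\le1/n$ for all $r$, and that $\mathrm E\|G\|_{\mathcal K}^2\le1$. Then*

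$$R_n\ge\frac1{60}\int\sigma\,d\mu,\qquad\text{where }\sigma(x)^2=\sum_rs_r^2e_r(x)^2 .$$

PROOF. Take $f\equiv1$ and a rule $g$ with risk $r_0$. Let $\bar g(x,D)$ be the expectation of $g(x)$ under $D$. For $D,D'\in\mathcal K$, the Kullback divergence between the laws of one observation is at most $\frac43\|D-D'\|^2$. Pinsker's inequality gives

$$|\bar g(x,D)-\bar g(x,D')|\le2\sqrt n\,\|D-D'\|.$$

Let $\Pi$ be the metric projection of $\operatorname{span}\{e_r\}$ onto its intersection with $\mathcal K$. Put $\varepsilon=1/10$ and $T(x)=\bar g(x,\Pi(\varepsilon G))$. As a function of $(\zeta_r)$, the variable $T(x)$ is $2\varepsilon$-Lipschitz. By the Gaussian Poincaré inequality [3], its variance is at most $4\varepsilon^2$. Hence $\mathrm E[G(x)T(x)]\le2\varepsilon\sigma(x)$.

With $\gamma=\int\sigma\,d\mu$ and $Z=\int(|G|-GT)\,d\mu$, it follows that

$$\mathrm EZ\ge(\sqrt{2/\pi}-2\varepsilon)\gamma .$$

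When $\varepsilon G\in\mathcal K$, (2.1) gives $Z\le2r_0/\varepsilon$. The complementary event has probability at most $\varepsilon^2$. By the Cauchy–Schwarz inequality at each $x$, it contributes at most $2\varepsilon\gamma$ to $\mathrm EZ$. Therefore

$$r_0\ge\frac\varepsilon2\bigl(\sqrt{2/\pi}-4\varepsilon\bigr)\gamma\ge\frac\gamma{60}.\qquad∎$$

THEOREM 4.1. *If $\mathcal K$ has type 2 with constant $\tau$, then for every $n$*

$$\frac{\Gamma_n}{60\tau}\le R_n\le L_n\le A_n\le10\sqrt F\,\Gamma_n .$$

*In particular, the recursion* (3.1) *is minimax among all rules, for all $n$ simultaneously, up to the factor $600\sqrt F\tau$.*

PROOF. Let $\pi$ put masses $\pi_j$ at the points $D_j$. The Gaussian element $G_0=\sum\sqrt{\pi_j}\,\zeta_jD_j$ satisfies $\mathrm E\|G_0\|_{\mathcal K}^2\le\tau^2$. It has the same law as $\sum\sqrt{\lambda_r}\,\zeta_re_r$.

Put $G=\sum\min(\lambda_r,1/n)^{1/2}\zeta_re_r$. Then $G_0$ has the law of $G$ plus an independent centred term, so Jensen's inequality gives $\mathrm E\|G\|_{\mathcal K}^2\le\tau^2$. Apply Lemma 4.2 to $G/\tau$ and take the supremum over $\pi$. The upper bound is Lemma 4.1. ∎

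COROLLARY 4.1.1. *Let $\mathcal K$ be the unit ball of a Hilbert space $\mathcal H\subset L^2(\mu)$, with $|D|\le1/2$ on $\mathcal K$. Then, up to constants depending only on $F$, both $R_n$ and $A_n$ equal*

$$\sup\int\Bigl(\sum_jh_j^2\Bigr)^{1/2}d\mu ,$$

*where the supremum is over finite families with $\sum\|h_j\|_{\mathcal H}^2\le1$ and $\|\sum t_jh_j\|^2\le|t|^2/n$ for all $t$.*

PROOF. We check that the supremum equals $\Gamma_n$. Given $\pi$, the family $h_r=\min(\lambda_r,1/n)^{1/2}e_r$ is admissible, because (4.1) gives $\sum\lambda_r\|e_r\|_{\mathcal H}^2=\mathrm E_\pi\|D\|_{\mathcal H}^2\le1$.

Conversely, given an admissible family of nonzero functions, put mass $\|h_j\|_{\mathcal H}^2$ at $h_j/\|h_j\|_{\mathcal H}$ and the remaining mass at $0$. For this prior all $\lambda_r\le1/n$, and $\sum\lambda_re_r^2=\sum h_j^2$. ∎

EXAMPLE. Let $\{\varphi_i\}$ be any orthonormal basis with $|\varphi_i|\le B$. Let $\mathcal K$ be the ellipsoid $\sum i^{2\beta}C_i^2\le\delta^2$, where $\beta>1/2$ and $\delta$ is small enough that $|D|\le1/2$.

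With $m=\lceil n^{1/(2\beta+1)}\rceil$, the family $h_j=\delta m^{-\beta-1/2}\varphi_j$, $j\le m$, is admissible. Since $\sum_{j\le m}\varphi_j^2\le B^2m$, we have $\int(\sum_{j\le m}\varphi_j^2)^{1/2}d\mu\ge\sqrt m/B$. Hence $R_n\ge cn^{-\beta/(2\beta+1)}$. This is the rate given by Corollary 3.2.1 of [18]. On these ellipsoids it therefore cannot be improved by any rule, for any uniformly bounded basis.

## § 5. The worst case.

We finally determine how much can be lost by linearity on an arbitrary class. For $1/4<a<1/2$ put $a'=(4a-1)/(2a+1)$, so that $0<a'<a$.

THEOREM 5.1. *Let $\mathcal K$ be any class as in* § 2, *and suppose that $R_n\le C_0n^{-a}$ for all $n\ge1$, where $1/4<a<1/2$. Then $A_n\le Cn^{-a'}$ for all $n$, where $C$ depends only on $a$, $C_0$ and $F$.*

PROOF. Fix a prior $\pi$. By (4.1), $\sum\lambda_re_r(x)^2=\mathrm E_\pi D(x)^2\le1/4$. For $j\ge0$ put

$$I_j=\{r:4^{-j-1}<\lambda_r\le4^{-j}\},\qquad\sigma_j^2=\sum_{r\in I_j}\lambda_re_r^2,\qquad\gamma_j=\int\sigma_j\,d\mu ,$$

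and let $m_j$ be the size of $I_j$. Since $\sigma_j\le1/2$,

$$m_j\le4^{j+1}\int\sigma_j^2\,d\mu\le2\cdot4^j\gamma_j.\tag{5.1}$$

Suppose $m_j\ge1$, and put $G_j=\sum_{r\in I_j}\sqrt{\lambda_r}\,\zeta_re_r$. By (4.1), $G_j=\mathrm E_\pi[(\sum_{I_j}\zeta_r\eta_r)D]$. Therefore

$$\|G_j\|_{\mathcal K}\le\mathrm E_\pi\Bigl|\sum_{I_j}\zeta_r\eta_r\Bigr|\le\Bigl(\sum_{I_j}\zeta_r^2\Bigr)^{1/2}.$$

So Lemma 4.2 applies to $G_j/\sqrt{m_j}$, with sample size $4^jm_j$. Together with (5.1), it gives

$$\gamma_j\le60\sqrt{m_j}\,R_{4^jm_j}\le60C_0\,m_j^{1/2-a}4^{-ja}\le C\gamma_j^{1/2-a}4^{j(1/2-2a)} .$$

Solving for $\gamma_j$ yields $\gamma_j\le C4^{-ja'}$. Since $0<a'<1/2$,

$$\int\Bigl(\sum_r\min(\lambda_r,1/n)e_r^2\Bigr)^{1/2}d\mu\le\sum_j\min\Bigl(1,\frac{2^{j+1}}{\sqrt n}\Bigr)\gamma_j\le Cn^{-a'} .$$

Take the supremum over $\pi$ and apply Lemma 4.1. ∎

THEOREM 5.2. *Let $\mu$ be Lebesgue measure on $(0,1]$.*

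(1) *For each $a\in(1/4,1/2)$ there is a class with $R_n\le Cn^{-a}$ and $L_n\ge cn^{-a'}$ for all $n$.*

(2) *There is a class with $R_n\le Cn^{-1/4}$ and $L_n\ge c/\log n$ for all $n\ge2$.*

PROOF. For $l\ge1$ let $J_l=(2^{-l},2^{1-l}]$. Let $\varphi_{l1},\dots,\varphi_{lm_l}$ be Rademacher functions transplanted to $J_l$ and extended by zero. Define

$$\mathcal K=\Bigl\{\frac12\sum_l\sum_j\theta_{lj}\varphi_{lj}:\ \sum_j|\theta_{lj}|\le1\text{ for every }l\Bigr\}.$$

For (1) take $m_l=\lceil2^{\kappa l}\rceil$, where $\kappa=(2-2a)/(4a-1)$. For (2) take $m_l=2^{2^l}$.

We first bound $L_n$ from below. Let $l$ be the least index with $m_l\ge200(n2^{-l}+1)$. With probability at least $1/2$, at most $2n2^{-l}$ training patterns fall in $J_l$. On that event, whatever the weights, the vector

$$v=\Bigl(\sum_iw_i\varphi_{lj}(X_i)\Bigr)_{j\le m_l}$$

lies in a subspace of dimension at most $m_l/100$ determined by the training patterns. For $x$ uniform on $J_l$, the vector $(\varphi_{lj}(x))_j$ is uniform on $\{\pm1\}^{m_l}$. By Lemma 2.5, for at least half of $J_l$ we have $\varphi_{lj}(x)v_j\le0$ for at least a quarter of the indices $j$.

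Averaging (2.5) over the functions $D=\varphi_{lj}/2$ gives $L_n\ge c2^{-l}$. By the minimality of $l$, in case (1) we have $2^{-l}\ge cn^{-1/(\kappa+1)}=cn^{-a'}$. In case (2) we have $2^{-l}\ge c/\log n$.

We next construct a nonlinear rule. The statistics

$$\tilde\theta_{lj}=\frac{2^{l+1}}n\sum_i\rho_i\varphi_{lj}(X_i)$$

are unbiased for $\theta_{lj}$. Let $\hat\theta_l$ be the Euclidean projection of $\tilde\theta_l$ onto the unit ball of $\ell_1$, and classify by the sign of the resulting estimate of $D$. Put $\delta_l=\hat\theta_l-\theta_l$ and $\nu_l=\tilde\theta_l-\theta_l$. The expected excess error is at most $\sum_l2^{-l}\mathrm E|\delta_l|$.

Write $|\cdot|_q$ for the $\ell_q$ norm. We have $|\delta_l|_1\le2$. The projection property and Hölder's inequality give, for $2\le q\le\infty$,

$$|\delta_l|^2\le\delta_l\cdot\nu_l\le2\,|\nu_l|_q\,|\delta_l|^{2/q}.\tag{5.2}$$

Consider case (1). Given $b\in(1/4,1/2]$, define $q$ by $b=q/(4q-4)$. Then (5.2) gives $|\delta_l|\le(2|\nu_l|_q)^{2b}$. If $n2^{-l}\ge1$, Rosenthal's inequality [3] gives $\mathrm E|\nu_l|_q\le Cm_l^{1/q}(n2^{-l})^{-1/2}$. Hence

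$$\mathrm E|\delta_l|\le Cm_l^{2b-1/2}(n2^{-l})^{-b}.$$

This bound also holds when $n2^{-l}<1$, because $|\delta_l|\le2$. Put $N_l=2^{(2\kappa+1)l}$. Since $1+\kappa/2=a(2\kappa+1)$, the bound reads

$$2^{-l}\mathrm E|\delta_l|\le CN_l^{-a}(N_l/n)^b .$$

Use $b=1/2$ when $N_l\le n$, and a fixed $b\in(1/4,a)$ when $N_l>n$. Summing the two geometric series gives $R_n\le Cn^{-a}$.

In case (2), Bernstein's inequality gives $\mathrm E|\nu_l|_\infty\le C\sqrt{4^l/n}$ when $4^l\le n$. By (5.2) with $q=\infty$, and by $|\delta_l|\le2$ when $4^l>n$, we obtain $\mathrm E|\delta_l|\le C(4^l/n)^{1/4}$ for all $l$. Therefore $R_n\le Cn^{-1/4}\sum_l2^{-l/2}$. ∎
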